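# A $\sqrt r\log\varepsilon^{-1}$ Lower Bound for the Liu–Yang–Liu Wide Neighborhood Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The interior-point method of Liu, Yang and Liu multiplies the centering part of its direction by $\sqrt r$, where $r$ is the rank of the cone, and takes the largest step in a wide neighborhood. For all admissible parameters and all sufficiently large $r$, we construct a linear program with a straight central path, and an open set of feasible starting points, for which every step has size $\Theta(1/\sqrt r)$. One problem thus forces $\Omega(\sqrt r\log\varepsilon^{-1})$ iterations for all $\varepsilon$, and the known bound for feasible starting points and the Nesterov–Todd direction is tight. The lower bound extends to every symmetric cone of rank $r$, to every commutative scaling and, for $\varepsilon\le(4r)^{-2}$, to the prescribed infeasible starting point. For feasible linear programming with steps capped at $1/4$ and any weight $\theta\in[1,\sqrt r]$, we show that the worst asymptotic number of iterations per digit is $\Theta(\theta)$, independently of the dimension.

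**Keywords** Symmetric cone programming · Wide neighborhood · Interior-point method · Lower bound · Rate of convergence

## 1 Introduction

Primal–dual interior-point methods (IPMs) use wide neighborhoods of the central path in order to take long steps. For linear programming (LP) in $r$ variables, the classical method of this kind has the bound $O(r\log\varepsilon^{-1})$ [1]. Ai and Zhang [2] obtained $O(\sqrt r\log\varepsilon^{-1})$ by splitting the Newton direction into two parts with separate step sizes, and Li and Terlaky [3] carried this over to semidefinite programming. Liu, Yang and Liu [4] merged the two parts into one direction, in which the centering part has the fixed weight $\sqrt r$. Their method applies to symmetric cone programming (SCP) with the commutative class of scalings [5]. For the Nesterov–Todd (NT) scaling, they proved the bound $O(\sqrt r\log\varepsilon^{-1})$ for feasible starting points and $O(r^{1.5}\log\varepsilon^{-1})$ for infeasible ones.

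These bounds assume that every step is as short as the worst possible step, and it is natural to ask whether this can happen. Todd and Ye [6] showed that several long-step methods may need $\Omega(r^{1/3})$ iterations to reduce the gap by a constant factor. Bertsimas and Luo [7] proved that the square-root bound is tight for some potential reduction methods. These are the closest results known to us, and neither treats directions of Ai–Zhang type. Other lower bounds come from central paths with many turns [8, 9]. However, the number of segments needed to traverse the wide neighborhood of an LP is bounded in terms of the dimension alone [10]. Counting turns therefore cannot give a bound that grows like $\log\varepsilon^{-1}$ on a fixed LP.

We show that the method of [4] can take steps of size $\Theta(1/\sqrt r)$ forever, on an LP whose central path is a straight line. The cause is the weight. The correction of one small complementarity product overshoots and drives another product to the boundary of the neighborhood. We arrange the variables in a ring, so that this disturbance circulates and never dies out. We also prove an upper bound which identifies the weight as the cause. For feasible LP with steps capped at $1/4$, a weight $\theta\in[1,\sqrt r]$ costs asymptotically $O(\theta)$ iterations per digit, and our example attains this order.

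Sect. 2 contains a fact about scalings, and Sect. 3 states the algorithm. The example is defined in Sect. 4 and its steps are analyzed in Sect. 5. The complexity results are proved in Sect. 6, and Sect. 7 discusses their scope.

## 2 Euclidean Jordan Algebra and Symmetric Cones

We use standard facts from [11]. Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Put $L_xy=x\circ y$, $Q_{x,y}=L_xL_y+L_yL_x-L_{x\circ y}$ and $Q_x=Q_{x,x}$. Then $Q_{Q_px}=Q_pQ_xQ_p$, and $Q_{p^{-1}}=Q_p^{-1}$ for invertible $p$. Two elements operator commute if and only if they share a Jordan frame. Real functions act on $\mathcal J$ through the eigenvalues. This defines the positive part $x^+$, and $x^-=x-x^+$.

For $x,s\in\operatorname{int}\mathcal K$, the commutative class $\mathcal C(x,s)$ consists of all $p\in\operatorname{int}\mathcal K$ for which $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$ operator commute.

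**Lemma 2.1** *Let $x,s\in\operatorname{int}\mathcal K$ operator commute, let $p\in\mathcal C(x,s)$, and put $\Lambda=Q_pL_{p^{-2}}$. Then*

(i) *$(Q_pu)\circ(Q_{p^{-1}}v)=\Lambda(u\circ v)$ whenever $u$ and $v$ operator commute;*

(ii) *$F(\tilde x\circ\tilde s)=\Lambda F(x\circ s)$ for every real function $F$.*

*Proof* Polarization gives $Q_{Q_pu,Q_pz}=Q_pQ_{u,z}Q_p$. For $z=p^{-2}$ this reads $L_{Q_pu}=Q_pQ_{u,z}Q_p$. Since $Q_{u,z}v=z\circ(u\circ v)+(L_uL_v-L_vL_u)z$, we obtain (i).

Define $x_1=x$, $s_1=s$, $x_{k+1}=Q_xs_k$ and $s_{k+1}=Q_sx_k$, and define $\tilde x_k,\tilde s_k$ in the same way from $\tilde x,\tilde s$. By induction, $\tilde x_k=Q_px_k$ and $\tilde s_k=Q_{p^{-1}}s_k$. Computing in Jordan frames gives $x_k\circ s=(x\circ s)^k$ and $\tilde x_k\circ\tilde s=(\tilde x\circ\tilde s)^k$. By (i) and $\Lambda e=e$, part (ii) holds for polynomials. Interpolation on the two spectra gives the general case. □

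## 3 Problem Background

Let $A$ be surjective, and consider the pair

$$\min\{\langle c,x\rangle: Ax=h,\ x\in\mathcal K\},\qquad \max\{\langle h,y\rangle: A^*y+s=c,\ s\in\mathcal K\}.$$

We suppress $y$ where possible and write $\mathcal F^0$ for the set of strictly feasible pairs $(x,s)$. As in [4], fix $0<\tau\le1/4$ and $0<\beta\le1/2$. Put $\tau_1=(1-\beta)\tau$, $\mu=\langle x,s\rangle/r$ and

$$\mathcal N=\{(x,s)\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K:\ \|(\tau\mu e-Q_{x^{1/2}}s)^+\|_F\le\beta\tau\mu\}.$$

**Algorithm 1** The input is a weight $\theta\in[1,\sqrt r]$, a cap $\bar\alpha\in[1/4,1]$, an accuracy $\varepsilon\in\,]0,1[$ and a point of $\mathcal N$ with $\mu=\mu_0$.

Step 1 Stop if $\mu\le\varepsilon\mu_0$.

Step 2 Choose $p\in\mathcal C(x,s)$ and find the unique solution of

$$\begin{gathered}A\Delta x=h-Ax,\qquad A^*\Delta y+\Delta s=c-A^*y-s,\\ \tilde s\circ Q_p\Delta x+\tilde x\circ Q_{p^{-1}}\Delta s=(\tau\mu e-\tilde x\circ\tilde s)^-+\theta(\tau\mu e-\tilde x\circ\tilde s)^+.\end{gathered}\tag{1}$$

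Step 3 Let $\mu(\alpha)$ be the value of $\mu$ at the trial point $(x,s)+\alpha(\Delta x,\Delta s)$. Let $\alpha_f\le\bar\alpha$ be maximal such that $\mu(\alpha)\ge(1-\alpha)\mu$ on $[0,\alpha_f]$.

Step 4 Take the largest step $\alpha\le\alpha_f$ whose trial point is in $\mathcal N$, and return to Step 1.

The method of [4] is the case $\theta=\sqrt r$, $\bar\alpha=1$. Its step rule can also be read as requiring the whole segment to lie in $\mathcal N$, and our proofs cover both readings. We denote the number of iterations by $k(\varepsilon)$.

Fix a Jordan frame $e_1,\dots,e_r$, and let $\iota:\mathbb R^r\to\mathcal J$ send the $i$th unit vector to $e_i$. The *lift* of an LP with data $(A,h,c)$ is the SCP with data $(A\iota^*,h,\iota c)$.

**Proposition 3.1** *If Algorithm 1 generates $(x^k,s^k)$ on an LP, then on the lift, started from $(\iota x^0,\iota s^0)$, it generates $(\iota x^k,\iota s^k)$ for every choice of scalings.*

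*Proof* The image under $\iota$ of the LP direction satisfies (1) with $p=e$. Applying $\Lambda$ to the last equation and using Lemma 2.1 shows that it satisfies (1) for every $p\in\mathcal C(x,s)$. The map $\iota$ preserves $\mu$ and membership in $\mathcal N$, so the step sizes agree. □

From now on we work with LP, and the iterates are feasible except in Sect. 6.2. Put

$$\lambda_i=x_is_i/\mu,\qquad d_i=(\tau-\lambda_i)^+,\qquad u_i=\alpha\Delta x_i/x_i,\qquad v_i=\alpha\Delta s_i/s_i.$$

We call $\lambda_i$ the *product* of the $i$th variable. The neighborhood condition is $\|d\|_2\le\beta\tau$, and it implies $\lambda_i\ge\tau_1\ge\tau/2$. System (1) gives

$$\lambda_i(u_i+v_i)=\alpha R_i,\qquad R_i=\tau-\lambda_i+(\theta-1)d_i,\qquad \sum_i\lambda_iu_iv_i=0.\tag{2}$$

In particular, $|u_i+v_i|\le\alpha$ if $\lambda_i\ge\tau$, and

$$\sum_i\lambda_i(u_i^2+v_i^2)\le\alpha^2\big(r+\theta^2\beta^2\tau^2/\tau_1\big)\le2\alpha^2r.\tag{3}$$

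The products at the trial point are

$$\lambda_i'=\frac{\lambda_i(1+u_i)(1+v_i)}{m},\qquad m=\frac{\mu(\alpha)}\mu=1-\alpha+\alpha\tau+\frac{\alpha(\theta-1)}r\sum_id_i.\tag{4}$$

Since $\sum_i d_i\le\beta\tau\sqrt r$, we have

$$1-\alpha\le m\le1-5\alpha/8.\tag{5}$$

Thus $\alpha_f=\bar\alpha$.

## 4 A Ring of Weakly Coupled Cells

We first fix some constants. For $\phi$ near $1/2$, put

$$D(\phi)=\prod_{i\ge1}(1-2^{-i}\phi),\qquad \Pi(\phi)=\prod_{i\ge1}\Big(1-\frac{\phi^2}{(2^i-\phi)^2}\Big)=\frac{1-\phi}{D(\phi)},$$

$$T(\phi)=\frac{1-\phi}\phi\sqrt{1-\frac{\tau_1}{\Pi(\phi)}},\qquad \sigma(\phi)=1-\phi-\phi T(\phi)=\frac{\tau_1D(\phi)}{1+\sqrt{1-\tau_1/\Pi(\phi)}}.$$

Let $\sigma_*=\sigma(1/2)$, so that $0<\sigma_*<1/4$.

**Lemma 4.1** *There is a closed interval $I\subset[0.45,0.55]$, with $1/2$ in its interior, on which $\Pi\ge2/3$ and $2/3\le T<1$, and which the map $\phi\mapsto\sigma(\phi)/(2\sigma_*)$ sends into its interior.*

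*Proof* At $\phi=1/2$ we have $D<3/4$. Hence $\Pi>2/3$, $q:=\tau_1/\Pi<3/8$ and $T=\sqrt{1-q}\in\,]2/3,1[$. The map fixes $1/2$. With $V=\sum_{i\ge1}(2^{i+1}-1)^{-1}\in\,]0,2/3[$, its derivative there is

$$-V+\frac{q(1-V)}{2\sqrt{1-q}\,(1+\sqrt{1-q})}\in\,]-1,1[.$$

Any sufficiently short interval centered at $1/2$ is therefore suitable. □

For an even integer $n$ and $\theta\le\sqrt r$, set

$$K=n^2,\quad \gamma=\lceil2^{n+1}\sigma_*/3\rceil^{-1},\quad \eta=2^{-n/5},\quad N=\lceil\theta\rceil,\quad M=r-2N-1.$$

Our example is the following LP in $r$ nonnegative variables:

$$\begin{aligned}\min\ \ &x_0\\ \text{s.t.}\ \ &a_g+b_g-\gamma a_{g+1}=1, &&g\in\mathbb Z/N\mathbb Z,\\ &z_j+\frac KM\sum_ga_g=1,&&j=1,\dots,M.\end{aligned}\tag{6}$$

*Convention.* Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\tau$ and $\beta$. Constants in $O_n(\cdot)$ may also depend on $n$. In the analysis of (6), we first fix $n$ sufficiently large and then require $\theta\ge\theta_0$, with $\theta_0$ sufficiently large in terms of $n$. Thus $O_n(1/\theta)$ is smaller than any given positive function of $n$. In the end, $n$ and $\theta_0$ depend only on $\tau$ and $\beta$.

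The constraint matrix of (6) has full row rank. We call $(a_g,b_g)$ *cell* $g$, and write $|g-f|$ for the cyclic distance between cells. We also write $\lambda(a_g)$, $u(a_g)$, $v(a_g)$ for the quantities belonging to $a_g$, and similarly for the other variables.

Denote the dual slacks of $a_g,b_g,z_j$ by $\mu S_g,\mu Y_g,\mu\zeta_j$, and let $\bar\zeta$ be the mean of the $\zeta_j$. Dual feasibility means that $x_0$ has slack $1$ and

$$S_g=Y_g+W_g,\qquad W_g:=K\bar\zeta-\gamma Y_{g-1}.\tag{7}$$

*Remark 4.1* On the central path, $x_0=\mu$, the vector $(a,b,z)$ is the analytic center of its polytope, and its slacks are proportional to $\mu$. The path is therefore straight.

The mechanism is as follows. The two variables of one cell alternately block the step, and $Y_g$ roughly doubles each time. After $n+1$ steps, the term $\gamma Y_g$ in (7) is large enough to push $\lambda(a_{g+1})$ to the boundary, and cell $g+1$ takes over. Cell $g$ then recovers while the disturbance travels around the ring. Lemma 4.1 makes the transfer between cells stable.

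## 5 Step Size Analysis

A strictly feasible point of (6) is *regular with front $f$* if the following conditions hold.

R1. Exactly one product is below $\tau$. It belongs to cell $f$ and equals $\tau-d$, where $\beta\tau/2\le d\le\beta\tau$.

R2. $\lambda(x_0)\le2$, and $\lambda(a_g)+\lambda(b_g)\le(1-\sigma_*/4)K/\gamma$ for all $g$.

Regular points lie in $\mathcal N$. The variable in R1 is called *low*, and the other variable of cell $f$ is its *partner*.

### 5.1 Technical Lemmas

**Lemma 5.1** *At every feasible point, $1\le a_g+b_g\le1+2\gamma$. At a regular point, $z_j$ and $\bar\zeta$ are $1+O_n(1/\theta)$, and*

$$\sigma_*K/8\le W_g\le2K,\qquad Y_g\ge\tau_1/2,\qquad S_g\le2K/\gamma,\qquad S_g=O(KY_g).$$

*Proof* The constraints give $\max_ga_g\le1/(1-\gamma)\le2$, which proves the first claim. All $z_j$ have the same value $z=1-O_n(N/r)$, and $N/r\le2/\theta$. The products sum to $r$, so R2 gives $Mz\bar\zeta=r-O_n(N)$. This proves the estimate for $\bar\zeta$.

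If $g$ maximizes $Y_g$, then $S_g\ge(1-\gamma)Y_g$ by (7). Hence

$$(1-\gamma)\max_gY_g\le\max_g(a_gS_g+b_gY_g)\le(1-\sigma_*/4)K/\gamma.$$

The bounds on $W_g$ and $S_g\le2K/\gamma$ follow from (7). Finally, $b_gY_g\ge\tau_1$ gives $Y_g\ge\tau_1/2$, and so $S_g\le Y_g+2K=O(KY_g)$. □

For a trial step $\alpha$, we use $\delta$ for increments, with dual increments divided by the current $\mu$. For example, $\delta a_g=a_gu(a_g)$ and $\delta Y_g=Y_gv(b_g)$. The new value of $Y_g$ is $(Y_g+\delta Y_g)/m$. At a regular point, put

$$t=-u(\text{partner}),\qquad H=a_fY_f+b_fS_f.$$

The number $t$ is proportional to $\alpha$, and we use it to parametrize the step.

**Lemma 5.2** *At a regular point and for $\alpha>0$, we have*

$$tH/2\le\alpha\theta d\le2tH.\tag{8}$$

*In particular, $t>0$ and $\alpha=O_n(t/\theta)$. For $t\le1$, the following statements hold.*

(i) *If $a_f$ is low, then $\delta a_f=t(b_f+O(\eta))$, and both $\delta Y_f$ and $\delta S_f$ are $t(Y_f+O(\eta))$. If $b_f$ is low, then $\delta b_f=t(a_f+O(\eta))$, and both $\delta Y_f$ and $\delta S_f$ are $t(S_f+O(\eta))$.*

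(ii) *If $\lambda(a_{f+1})\le2$, then $v(b_{f+1})=O(1/K)$ and $v(a_{f+1})=-\gamma\,\delta Y_f/S_{f+1}+O(1/K)$.*

(iii) *In a cell $g\notin\{f,f+1\}$, we have $|u|,|v|\le\eta^{|g-f|}+O_n(\alpha)$. For $x_0$ and the $z_j$, we have $|u|,|v|\le2\alpha$.*

*Proof* By (3), $\sum_g|\delta a_g|=O(\alpha\sqrt{Nr})$. Hence $|u(z_j)|=O(K\alpha\sqrt{N/r})\le\alpha$, and $|v(z_j)|\le2\alpha$ by (2). Also $v(x_0)=0$ and $|u(x_0)|\le\alpha$. This proves the last claim of (iii) and gives $\delta\bar\zeta=O(\alpha)$. With $F_g=\gamma\,\delta Y_{g-1}$ and $G_g=\gamma\,\delta a_{g+1}$, feasibility yields

$$\delta a_g+\delta b_g=G_g,\qquad \delta S_g=\delta Y_g-F_g+O_n(\alpha).\tag{9}$$

*Cells other than the front.* Let $g\ne f$, $\xi=a_g/S_g$ and $\chi=b_g/Y_g$. By (2), $\delta a_g=-\xi\,\delta S_g+O(\alpha)$ and $\delta b_g=-\chi\,\delta Y_g+O(\alpha)$. Solving (9) gives

$$\delta Y_g=\frac{\xi F_g-G_g}{\xi+\chi}+O_n(\alpha),\qquad \delta a_g=\frac{\xi(\chi F_g+G_g)}{\xi+\chi}+O_n(\alpha).\tag{10}$$

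Here $\xi=O(1/K)$ and $\xi+\chi\ge1/S_g\ge\gamma/(2K)$. For every cell, define

$$Z_g=\max\{\gamma|\delta Y_g|/K,\ \sqrt\gamma\,|\delta a_g|\}.$$

Then $|F_g|\le KZ_{g-1}$ and $|G_g|\le\sqrt\gamma Z_{g+1}$. By (10), there is $\kappa=O(\sqrt\gamma)$, with $\sqrt\gamma\le\kappa\le1/2$, such that

$$Z_g\le\kappa\max\{Z_{g-1},Z_{g+1}\}+O_n(\alpha)\qquad(g\ne f).$$

Iterate this inequality, always passing to the neighbor with the larger value. Reaching $f$, if it happens at all, takes at least $|g-f|$ moves. Therefore

$$Z_g\le\kappa^{|g-f|}Z_f+O_n(\alpha).\tag{11}$$

*The front.* Apply (9), and apply (2) to the partner. Up to terms $O_n(\alpha)$, we obtain

$$\begin{array}{lllll}a_f\text{ low:}&\delta b_f=-tb_f,&\delta a_f=tb_f+G_f,&\delta Y_f=tY_f,&\delta S_f=tY_f-F_f,\\ b_f\text{ low:}&\delta a_f=-ta_f,&\delta b_f=ta_f+G_f,&\delta S_f=tS_f,&\delta Y_f=tS_f+F_f.\end{array}$$

With (11), this gives $Z_f\le2|t|+\kappa Z_f+O_n(\alpha)$. Thus $Z_f\le4|t|+O_n(\alpha)$, and

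$$F_f=O(K\kappa|t|)+O_n(\alpha),\qquad G_f=O(\kappa|t|)+O_n(\alpha).$$

Since $H\ge Y_f$, Lemma 5.1 gives $S_f+K=O(KH)$. In both cases, equation (2) for the low variable therefore reads

$$\alpha\theta d=tH(1+O(K\kappa))+O_n(\alpha).$$

As $d\ge\beta\tau/2$ and $\theta$ is large, (8) follows. Since $H=O_n(1)$, we have $\alpha=O_n(t/\theta)$. Now (i) follows from $K\kappa\le\eta$.

*Relative changes.* Let $t\le1$, so that all $Z_g$ are $O(1)$, and let $g\ne f$. By (9) and (10),

$$|v(b_g)|\le\frac{\xi|F_g|+|G_g|}{(\xi+\chi)Y_g}+O_n(\alpha),\qquad v(a_g)=\frac{Y_g}{S_g}v(b_g)-\frac{F_g}{S_g}+O_n(\alpha).$$

In the situation of (ii), $a_g=O(1/K)$. Hence $\xi=O(K^{-2})$ and $(\xi+\chi)Y_g\ge b_g\ge1/2$, which proves (ii).

In general $(\xi+\chi)Y_g\ge Y_g/S_g=\Omega(1/K)$. Both values of $v$ are therefore $O(K)(Z_{g-1}+\sqrt\gamma Z_{g+1})+O_n(\alpha)$. For $g\notin\{f,f+1\}$, this is $O(K)\kappa^{|g-f|/2}+O_n(\alpha)$ by (11). Since $K\sqrt\kappa=O(n^22^{-n/4})$ and $|u+v|\le\alpha$, part (iii) follows. □

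A variable is *idle* in a step if it lies outside the cells $f$ and $f+1$, where $f$ is the current front. Idle products move toward $1$.

**Lemma 5.3** *Consider consecutive steps from regular points, all with $t\le1$, the last of which may be a trial step. Suppose that no cell is the front more than $n+1$ times. There is a number $P$, with $0\le P\le\exp(-\tau\sum\alpha)$, such that every variable that is idle throughout satisfies*

$$\lambda_{\rm end}=(P\lambda_{\rm start}+1-P)\exp(\vartheta)\quad\text{for some }|\vartheta|\le1/K.$$

*Proof* For one step put $\omega=\alpha\tau/(1-\alpha+\alpha\tau)\in[\alpha\tau,1]$. By (2) and (4), an idle variable satisfies

$$\lambda'=\frac{(1-\alpha)\lambda+\alpha\tau+\lambda uv}{m}=((1-\omega)\lambda+\omega)\exp\big(O(|uv|+\alpha/\theta)\big).$$

By induction, the stated formula holds with $P=\prod(1-\omega)$ and with $|\vartheta|$ at most the sum of the absolute values of the exponents. There are at most $(n+1)N$ steps. By Lemma 5.2, this sum is $O(n\eta^2)+O_n(N/\theta^2)\le1/K$. □

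### 5.2 Moving the Front to the Next Cell

A regular point *opens round $f$* if the following conditions hold.

A1. The low variable is $a_f$, $\lambda(b_f)\in[1/2,2]$, and $\phi:=W_f/(2\sigma_*K)\in I$.

A2. $|\log\lambda|\le4/K$ for $a_{f+1}$, $b_{f+1}$, $x_0$ and all $z_j$.

A3. In each cell $g\notin\{f,f+1\}$, both products are at least $2/5$ and their sum is at most $(1-\sigma_*/3)K/\gamma$.

A cell is *spent* if both of its products are at least $1/2$ and their sum is at most $(1-\sigma_*/2)K/\gamma$.

**Lemma 5.4** *Suppose that an iterate opens round $f$. Then the next $n+1$ steps start from regular points with front $f$, and they satisfy $1/2\le t<1$ and $\Omega(K/\theta)\le\alpha\le O_n(1/\theta)$. They end at a regular point that satisfies A1 with $f+1$ in place of $f$, and at which cell $f$ is spent.*

*Proof* Number the iterates of the round by $j=0,1,\dots$. Let $W=2\sigma_*K\phi$ be the initial value of $W_f$, and let $w_j$ be the value of $\gamma Y_f/K$ at iterate $j$. We prove the following statements by induction for $0\le j\le n$.

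(a) The iterate is regular with front $f$. The low variable is $a_f$ for even $j$ and $b_f$ for odd $j$. The partner has value at least $1/2$.

(b) $W_f=W+O(j\eta)$. Moreover, $Y_f\le7$ for $j\le1$, and $Y_f=\lfloor2^j/3\rfloor W(1+O(j/K))$ for $j\ge2$.

(c) Up to errors $O((j+1)/K)$, we have $\lambda(b_{f+1})=1$ and $\lambda(a_{f+1})=\prod_{i<j}\big(1-w_i^2/(1-w_i)^2\big)$.

For $j=0$ we have $a_f\le\tau/S_f=O(1/K)$. Hence $b_f=1+O(1/K)$ and $Y_f\le3$, and (a)–(c) hold.

*Consequences of the induction hypothesis.* By (b) and the definition of $\gamma$,

$$w_j=2^{j-n}\phi\,(1+O(1/n))+O(2^{-n})\le0.6.\tag{12}$$

Thus the product in (c) is at least $\Pi(\phi)-O(1/n)$, and for $j=n$ it equals $\Pi(\phi)+O(1/n)$.

Next, $H=\Omega(K)$. For $j\le1$ this follows from $b_f\ge\tau_1/7$, and for $j\ge2$ from $H\ge Y_f\ge W/2$. For $j\ge1$, the partner has product $\Omega(K)$, because its value is at least $1/2$ and its slack, $S_f$ or $Y_f$, is at least $W/2$.

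The one-step errors below use only these crude bounds, $w_j\le0.6$, and the fact that the products in cell $f+1$ lie in $[1/2,2]$. Their constants are therefore independent of $j$.

*Products at trial points with $t\le1$.* By A2, A3 and Lemma 5.3, applied from the start of the round, all idle variables have products above $\tau$ and satisfy the bounds in R2.

By Lemma 5.2(i), the primal and dual increments of the low variable are both positive. By (2), (4) and (8), we get

$$\lambda'(\text{low})\ge\lambda(\text{low})+tH/2,\qquad \lambda'(\text{partner})=(1-t^2)\lambda(\text{partner})+O_n(1/\theta).\tag{13}$$

In cell $f+1$ we have $b_{f+1}\ge1/2$, so $Y_{f+1}\le4$ and $S_{f+1}=K(1-w_j)+O(1)$. Also $\gamma\,\delta Y_f/K=t(w_j+O(\gamma))$. Lemma 5.2(ii) now gives

$$\lambda'(a_{f+1})=\lambda(a_{f+1})\Big(1-\frac{t^2w_j^2}{(1-w_j)^2}\Big)+O(1/K),\qquad \lambda'(b_{f+1})=\lambda(b_{f+1})+O(1/K).\tag{14}$$

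The first inequality of (13) shows that the low product does not decrease, and that it exceeds $\tau$ beyond some $t=O(1/K)$. Until then, all other products exceed $\tau$.

For $t\ge1$ the partner is nonpositive, so the trial point is not in $\mathcal N$. The value $t=1$ corresponds to $\alpha=O_n(1/\theta)<1/4$, so the cap is inactive.

*Case 1.* $j<n$. By (c), (12) and (14), the products in cell $f+1$ stay in $[1/2,2]$ for all $t\le1$. Only the partner can block the step. Put

$$t_*=\sqrt{1-\tau_1/\lambda(\text{partner})}\ge1/\sqrt2.$$

By (13), the trial point lies in $\mathcal N$ for all $t\le t_*-O_n(1/\theta)$ and outside $\mathcal N$ for all $t\ge t_*+O_n(1/\theta)$. Under either reading of the step rule, the accepted step has $t=t_*+O_n(1/\theta)$. All other products exceed $\tau$ there. By maximality of the step, the partner has product exactly $\tau_1$, and it becomes the low variable.

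For $j=0$, Lemma 5.2(i) shows that the new values satisfy $Y_f\le7$ and $a_f\ge1/2$. For $j\ge1$, we have $t=1-O(1/K)$, and the new value of $Y_f$ is

$$2Y_f\,(1+O(1/K))\quad(j\text{ even}),\qquad (2Y_f+W)(1+O(1/K))\quad(j\text{ odd}).$$

For $j=1$ this is $W(1+O(1/K))$. The integers $\lfloor2^j/3\rfloor$ obey the corresponding recursion, and $W_f$ changes by $O(\eta)$ in each step. This proves (b).

For $j\ge1$ the new low variable has slack $\Omega(K)$, and hence value $O(1/K)$. Its partner therefore has value at least $1/2$. Statement (c) follows from (14), using $t=1-O(1/K)$ for $j\ge1$ and $w_0=O(2^{-n})$ for $j=0$. Finally, at the new point,

$$\lambda(a_f)+\lambda(b_f)\le(1+2\gamma)S_f=(w_{j+1}+O(\gamma))K/\gamma.\tag{15}$$

Since $w_{j+1}\le0.6$, R2 holds. This proves (a) and completes the induction.

*Case 2.* $j=n$. Now (14) becomes

$$\lambda'(a_{f+1})=\Pi(\phi)\Big(1-\frac{t^2\phi^2}{(1-\phi)^2}\Big)+O(1/n).$$

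The main term is decreasing and crosses $\tau_1$ at $t=T(\phi)$, with slope bounded away from zero. By Lemma 4.1, $T$ is bounded away from $1$ on $I$. By (13), the partner thus keeps a product $\Omega(K)$ up to $t=T(\phi)+O(1/n)$.

Arguing as in Case 1, we find that the accepted step has $t=T(\phi)+O(1/n)$, that $\lambda'(a_{f+1})=\tau_1$, and that all other products exceed $\tau$. Both products in cell $f$ are $\Omega(K)$ by (13). Moreover,

$$w_{n+1}=(1+T(\phi))\phi+O(1/n)=1-\sigma(\phi)+O(1/n).$$

Lemma 4.1 gives $\sigma(\phi)\ge0.9\sigma_*$. By (15), cell $f$ is spent, and the new point is regular. By (7) and Lemma 5.1,

$$\frac{W_{f+1}}{2\sigma_*K}=\frac{\sigma(\phi)}{2\sigma_*}+O(1/n),$$

which belongs to $I$ by Lemma 4.1. Since $\lambda(b_{f+1})=1+O(1/n)$, A1 holds for $f+1$.

In every step we found $1/2\le t<1$ and $H=\Omega(K)$. The bounds on $\alpha$ follow from (8). □

## 6 Iteration Complexity

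### 6.1 Complexity for Feasible Starting Points

**Lemma 6.1** *Problem (6) has a nonempty set $U$ of regular points, relatively open in $\mathcal F^0$, on which A1 holds with $f=0$, cell $-1$ is spent, and $|\log\lambda|\le3/K$ for all variables outside the cells $-1$ and $0$. Moreover, on $U$,*

$$\sum_i\big(x_is_i-1-\log(x_is_i)\big)=O_n(1).\tag{16}$$

*Proof* By the intermediate value theorem, there is $\bar Y\in[1,1+2/K]$ with

$$\bar Y\Big(1-\frac{1-\gamma}{(1-\gamma)\bar Y+K}\Big)=1.$$

Choose the slacks $s(x_0)=s(z_j)=1$, $s(b_{-1})=(1-\sigma_*)K/\gamma$, and $s(b_g)=\bar Y$ for $g\ne-1$. Dual feasibility determines

$$s(a_g)=s(b_g)+K-\gamma s(b_{g-1})\ge\sigma_*K.$$

Put $x_0=1$, $a_0=(1-3\beta/4)\tau/s(a_0)$, and $a_g=1/s(a_g)$ for $g\ne0$. Determine $b$ and $z$ from (6).

The unnormalized products $x_is_i$ all equal $1$, with the following exceptions:

| Variable | $x_is_i$ |
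|---|---|
| $a_0$ | $(1-3\beta/4)\tau$ |
| $b_0$ | $1+O(1/K)$ |
| $b_{-1}$ | $(1-\sigma_*)(1+O(\gamma))K/\gamma$ |
| $b_{-2}$ | $1+O(\gamma)$ |
| $z_j$ | $1-O_n(N/r)$ |

Hence $\mu=1+O_n(1/\theta)$ and $\phi=1/2+O_n(1/\theta)$. The sum in (16) is $O_n(1+N^2/r)=O_n(1)$. All the required inequalities hold strictly, so they hold in a neighborhood of this point in $\mathcal F^0$. □

We can now prove the main result.

**Theorem 6.1** *There are constants $\theta_0$ and $C$, depending only on $\tau$ and $\beta$, with the following property. Let $\theta_0\le\theta\le\sqrt r$, and run Algorithm 1 with weight $\theta$ on (6) from any point of $U$. Then every step size lies in $[1/(C\theta),C/\theta]$, and*

$$k(\varepsilon)\ge\frac{\theta}{2C}\log\varepsilon^{-1}\qquad\text{for all }\varepsilon\in\,]0,1[.$$

*The same holds, from the lifted starting points, for the lift of (6) to any symmetric cone of rank $r$ and for all scalings in the commutative class.*

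*Proof* We show by induction that iterate $f(n+1)$ opens round $f$, for every $f\ge0$. Cell indices are taken modulo $N$. Lemma 6.1 settles $f=0$.

Suppose that the claim holds for all earlier rounds. By Lemma 5.4, the current point is regular and satisfies A1, and all earlier steps have $\alpha=\Omega(K/\theta)$. For any window of at least $N$ steps to which Lemma 5.3 applies, we therefore have

$$P\le\exp(-\Omega(n^2))\le\gamma/K^2.\tag{17}$$

Each cell $g\ne f$ has been idle for at most $N-2$ rounds. When this idle period began, the cell was either spent or in its initial state with $|\log\lambda|\le3/K$. In both cases Lemma 5.3 gives A3.

Consider cell $f+1$. If its idle period began with $|\log\lambda|\le3/K$, then Lemma 5.3 gives $|\log\lambda|\le4/K$. Otherwise, the cell was spent exactly $N-2$ rounds ago, which is at least $N$ steps. Its products were then at most $K/\gamma$, so (17) and Lemma 5.3 give $|\log\lambda|\le3/K$.

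For $x_0$ and the $z_j$, divide the past into blocks of $N$ steps and one shorter block. By (17) and Lemma 5.3, the bound $|\log\lambda|\le3/K$ is restored at the end of each full block. In the remaining block it grows to at most $4/K$. Thus A2 holds, and the induction is complete.

Since $n$ depends only on $\tau$ and $\beta$, Lemma 5.4 gives the bounds on the step sizes. By (5), $\mu_k\ge(1-C/\theta)^k\mu_0\ge\exp(-2Ck/\theta)\mu_0$, provided $\theta_0\ge2C$. The last assertion follows from Proposition 3.1. □

Corollary 6.3 of [4] bounds the number of iterations by $O(\sqrt r\log\varepsilon^{-1})$ for feasible starting points in $\mathcal N$ and the NT scaling. Taking $\theta=\sqrt r$ and $\bar\alpha=1$, we see that this bound is exact.

**Corollary 6.1** *For every symmetric cone of rank $r\ge\theta_0^2$ and every $\varepsilon\le1/2$, the worst-case number of iterations of the method of [4], with feasible starting points and the NT scaling, is $\Theta(\sqrt r\log\varepsilon^{-1})$. No other choice of commutative scalings gives a smaller order.*

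### 6.2 Complexity for Infeasible Starting Points

The starting point prescribed in [4] is $x^0=s^0=\rho e$. Here $\rho$ must bound the minimum-norm solutions of the primal and dual equations, and $\Psi\rho$ must bound some optimal pair. These requirements hold with $\Psi=1$ if an optimal pair satisfies $\|x^*\|_F,\|s^*\|_F\le\rho$. This perfectly centered start does not avoid the slow behavior.

**Theorem 6.2** *Let $\theta_0\le\theta\le\sqrt r$. Over every symmetric cone of rank $r$, there are a strictly feasible problem and a number $\rho$ such that some optimal pair satisfies $\|x^*\|_F,\|s^*\|_F\le\rho$, and Algorithm 1 with weight $\theta$, started from $x^0=s^0=\rho e$ with any commutative scalings, has*

$$k(\varepsilon)\ge\frac\theta{4C}\log\varepsilon^{-1}\qquad\text{for all }\varepsilon\le(4r)^{-2}.$$

*Proof* By Proposition 3.1, it suffices to construct an LP. Take $(\hat x,\hat s)\in U$ with normalized gap $\hat\mu$, and put $\rho^2=4r\hat\mu$. Positive rescalings $x_i\mapsto t_ix_i$, $s_i\mapsto s_i/t_i$, with the corresponding change of data, commute with Algorithm 1. Since $4\hat x_i\hat s_i\le\rho^2$, we can rescale (6) so that

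$$\hat x_i+\hat s_i=(1+\tau)\rho\qquad\text{for all }i.\tag{18}$$

We may also choose which of the two terms is the smaller one, and that term is at most $2\hat x_i\hat s_i/\rho$. Let it be the slack for the variable $x_0$, and the primal value for every other variable.

Setting the coordinate $x_0$ of $\hat x$ to zero gives an optimal $x^*$, and $s^*=c$ is dual optimal. Both have norm at most $2r\hat\mu/\rho=\rho/2$.

At $x^0=s^0=\rho e$, the last equation of (1) is $\Delta x+\Delta s=(\tau-1)\rho e$. By (18), the direction is $(\hat x-x^0,\hat s-s^0)$. Along it,

$$x_i(\alpha)s_i(\alpha)=(1-\alpha)(1+\alpha\tau)\rho^2+\alpha^2\hat x_i\hat s_i.$$

Thus $\mu(\alpha)\ge(1-\alpha)\mu_0$, $\mu(\alpha)\ge\alpha^2\hat\mu$, and $\tau\mu(\alpha)-x_i(\alpha)s_i(\alpha)\le\alpha^2(\tau\hat\mu-\hat x_i\hat s_i)$. The whole segment $0\le\alpha\le1$ therefore lies in $\mathcal N$.

At this point we need the cap of [4], namely $\bar\alpha=1$, and **the theorem is asserted for that cap only**. The first step is then a full step to $(\hat x,\hat s)$, and $\mu_1=\mu_0/(4r)$. By Theorem 6.1, at least $\frac{\theta}{2C}\log\frac1{4r\varepsilon}$ further steps are needed. For $\varepsilon\le(4r)^{-2}$, this gives the stated bound. □

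### 6.3 Complexity as a Function of the Weight

We finally show that, for feasible LP with capped steps, the asymptotic rate is governed by $\theta$ rather than by $r$.

**Theorem 6.3** *Let $1\le\theta\le\sqrt r$ and $\bar\alpha=1/4$. For every LP and every feasible starting point in $\mathcal N$,*

$$k(\varepsilon)\le\frac85\Big(4+\frac{12}{\beta\tau}\Big)\theta\log\varepsilon^{-1}+k_0,$$

*where $k_0$ may depend on the problem, the starting point and the parameters, but not on $\varepsilon$.*

*Proof* Let $(x^*,s^*)$ be a strictly complementary optimal pair. Let $B$ be the support of $x^*$ and $\bar B$ its complement. Put $(q_i,\bar q_i)=(\Delta x_i/x_i,\Delta s_i/s_i)$ on $B$, and interchange the two entries on $\bar B$. Define

$$E=\sum_i\lambda_iq_i^2,\qquad \Gamma=\sum_i\lambda_iq_i,\qquad \Phi=\sum_{i\in B}\log x_i+\sum_{i\in\bar B}\log s_i.$$

The identity $\langle x^0,s\rangle+\langle x,s^0\rangle=r(\mu+\mu_0)$ shows that the iterates are bounded. Hence $\Phi$ is bounded above.

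*Step size.* By (2) and (4), $m\lambda_i'=\lambda_i+\alpha R_i+\alpha^2(q_iR_i-\lambda_iq_i^2)$. Let $\alpha\le1/(4\theta)$. If $d_i=0$, use $q_i\le(1+q_i^2)/2$. If $d_i>0$, use $2|q_i|\theta d_i\le\lambda_iq_i^2+\theta^2d_i$, which holds because $d_i\le\lambda_i$. In both cases,

$$\tau-m\lambda_i'\le(1-\alpha\theta/2)d_i+\tfrac32\alpha^2\lambda_iq_i^2.$$

The vector on the right has norm at most $(1-\alpha\theta/2)\beta\tau+\frac32\alpha^2E$. Since $m\le1$, the whole segment lies in $\mathcal N$ if also $3\alpha E\le\beta\tau\theta$. The accepted step therefore satisfies

$$1\le\alpha\Big(4\theta+\frac{3E}{\beta\tau\theta}\Big).\tag{19}$$

By (3), $E\le2r$. Hence $\mu\to0$.

*The term $\Gamma$ tends to zero.* In this paragraph only, constants may depend on the problem. As in [12], the identity $\langle x^*,s\rangle+\langle x,s^*\rangle=r\mu$ shows that $s_B$ and $x_{\bar B}$ are $O(\mu)$. By (3), so are $\Delta s_B$ and $\Delta x_{\bar B}$.

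Since $s_B=(s-s^*)_B$, we can write $s_B=A_B^{\mathsf T}w$ with $w=O(\mu)$. Then $s_B^{\mathsf T}\Delta x_B=-w^{\mathsf T}A_{\bar B}\Delta x_{\bar B}=O(\mu^2)$. Similarly, $x_{\bar B}=(x-x^*)_{\bar B}$ extends to a vector $\xi\in\ker A$ with $\xi=O(\mu)$. Then $x_{\bar B}^{\mathsf T}\Delta s_{\bar B}=-\xi_B^{\mathsf T}\Delta s_B=O(\mu^2)$. The sum of these two quantities is $\mu\Gamma$. Thus $|\Gamma|\le1/3$ from some iteration $k_1$ on.

*Change of the potential.* Let $\alpha\le1/4$ be the accepted step and put $\nu=\alpha q_i>-1$. If $\nu\ge0$, then $\nu-\log(1+\nu)\le\nu^2/2\le\lambda_i\nu^2/\tau$. If $\nu<0$, then

$$3\tau/8\le m\lambda_i'=(1+\nu)(\lambda_i-\lambda_i\nu+\alpha R_i)\le(1+\nu)(2\lambda_i+\alpha\theta d_i),$$

and $\nu-\log(1+\nu)\le\nu^2/(2(1+\nu))$. In both cases,

$$\nu-\log(1+\nu)\le\frac{8\lambda_i\nu^2+4\alpha\theta d_i|\nu|}{3\tau}\le\frac\alpha{3\tau}\big(2\lambda_iq_i^2+\theta d_i|q_i|\big).$$

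By (2), $E=\sum_iq_iR_i=\tau\sum_iq_i-\Gamma+(\theta-1)\sum_id_iq_i$. Also $\sum_id_i|q_i|\le\beta\tau\sqrt{E/\tau_1}\le\sqrt{E/8}$. From iteration $k_1$ on, the new value $\Phi'$ thus satisfies

$$\tau(\Phi'-\Phi)\ge\alpha\Big(\frac E3+\Gamma-\frac43\theta\sqrt{E/8}\Big)\ge\alpha\Big(\frac E4-\theta^2\Big).\tag{20}$$

Summing (19) and (20) gives

$$k-k_1\le\Big(4+\frac{12}{\beta\tau}\Big)\theta\sum_{l<k}\alpha_l+\frac{12}{\beta\theta}\Big(\sup_l\Phi_l-\Phi_{k_1}\Big).\tag{21}$$

By (5), $\sum_{l<k}\alpha_l\le\frac85\log(\mu_0/\mu_k)$, which completes the proof. □

**Corollary 6.2** *Let $\bar\alpha=1/4$. The following statements hold with constants depending only on $\tau$ and $\beta$.*

(i) *For $1\le\theta\le\sqrt r$, the supremum of $\limsup_{\varepsilon\to0}k(\varepsilon)/\log\varepsilon^{-1}$, over all LPs in $r$ variables and all feasible starting points in $\mathcal N$, is $\Theta(\theta)$.*

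(ii) *Let $r\ge\theta_0^2$, and construct (6) for $\theta=\sqrt r$. From any point of $U$, Algorithm 1 needs $\Omega(\sqrt r\log\varepsilon^{-1})$ iterations with weight $\sqrt r$, but only $O(1+\log\varepsilon^{-1})$ iterations with weight $1$.*

*Proof* Part (i) follows from Theorems 6.1 and 6.3. For $\theta<\theta_0$, the lower bound follows from $m\ge3/4$.

For (ii), the set $B$ contains every variable except $x_0$. The column of $x_0$ is zero and its slack is constant. Hence $\Gamma=0$, we can take $k_1=0$, and $\sum_Bx_is_i^0$ is constant on the feasible set. Using $\log t\le t-1$ and (16), we get

$$\Phi-\Phi_0\le\sum_{i\in B}\big(x_is_i^0-1-\log(x_i^0s_i^0)\big)=\sum_{i\in B}\big(x_i^0s_i^0-1-\log(x_i^0s_i^0)\big)=O_n(1).$$

Now apply (21) with weight $1$. □

## 7 Conclusion

The bound $O(\sqrt r\log\varepsilon^{-1})$ of [4] for feasible starting points and the NT scaling cannot be improved on any symmetric cone of large rank. It is attained for all accuracies by one problem with a straight central path. For feasible LP with steps capped at $1/4$, the weight that secures this bound also determines the worst asymptotic rate.

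Our lower bounds concern a fixed weight and the largest-step rule. They do not cover the plane search of [2]. The example has a nonunique primal solution, and the constants $\theta_0$ and $C$ are large. For infeasible starting points, Theorem 6.2 (with $\bar\alpha=1$) shows that the exponent $1.5$ in [4] cannot be reduced below $0.5$. We do not determine the exact exponent in that case.
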